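\documentclass[12pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IN}{\mathbb{N}}
\newcommand{\IC}{\mathbb{C}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\TT}{\mathrm{TT}}
\newcommand{\norm}[1]{\Vert#1\Vert_\infty}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{alg}{Algorithm}

\title{Uniform recovery of tensor trains and tensor networks
with bounded nuclear norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study how many exact function values are needed for the uniform
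recovery of $d$-variate tensor networks. The functions are assumed to lie
in the convex hull of the rank one tensors whose factors are bounded by
one and have $r$th derivative bounded by $M$. Put $M_1=2-\sqrt2$ and
$M_r=r!$ for $r\ge2$. For $M\le M_r$ and networks of any shape, we give a
randomized algorithm that uses polynomially many values in the dimension,
the size of the network and the inverse error. The threshold is sharp:
for $M>M_r$, tensor trains of rank two already require $\exp(d^c)$ values
for some $c>0$. In contrast to the rank one case, randomization cannot be
avoided. For every $r$ and every $M>0$, deterministic algorithms require
$\exp(\min\{d,R\}^c)$ values for tensor trains of rank $R$ if $d$ and $R$
are large. The algorithm rests on an inequality which, for $M\le M_r$,
bounds the uniform norm of every function in the convex hull by the
measure of the set where it does not vanish.
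\end{abstract}

\noindent
{\bf Keywords:} High-dimensional approximation, tensor trains, tensor
networks, tractability, randomized algorithms, nuclear norm.

\noindent
{\bf Classification:} Primary: 65Y20; Secondary: 15A69, 41A63, 65C05.

\section{Introduction}

Which low rank structures allow us to reconstruct a function of many
variables in the uniform norm from a moderate number of its values?
Bachmayr, Dahmen, DeVore and Grasedyck \cite{BDDG} took the first step
towards an answer by studying rank one tensors. For $r\in\IN$ and $M>0$,
let
\[
 \cG_{r,M}=\big\{g\in W_\infty^r([0,1]) \mid \norm{g}\le1,\
 \norm{g^{(r)}}\le M\big\},\qquad
 F_{r,M}^d=\Big\{\bigotimes_{i=1}^d g_i \mid g_i\in\cG_{r,M}\Big\}.
\]
Novak and Rudolf \cite{NR} showed that randomized algorithms avoid the
curse of dimensionality on $F_{r,M}^d$ exactly when $M<2^rr!$. Krieg and
Rudolf \cite{KR} showed that no randomization is needed for this. They
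also proved that the deterministic problem is polynomially tractable
exactly when $M\le r!$, and quasi-polynomially tractable for
$r!<M<2^rr!$.

All these algorithms search for one non-zero of the function and then
interpolate along the lines through it. This is special to rank one. In
computations one uses tensor trains, hierarchical tensors or more general
networks. These may be sums of exponentially many products, and the
products may cancel each other. We determine when polynomially many
function values suffice for such formats, and whether randomization is
still dispensable.

A \emph{format of size $s$} is given by a real polynomial $\Phi$ of degree
at most $s$ in $s$ variables and by indices
$i_1,\dots,i_s\in\{1,\dots,d\}$. It is the set $\cT$ of all functions
\[
 f(x)=\Phi\big(u_1(x_{i_1}),\dots,u_s(x_{i_s})\big),\qquad x\in[0,1]^d,
\]
with arbitrary $u_1,\dots,u_s:[0,1]\to\IR$. The tensor networks on a given
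graph, with or without cycles, whose cores have $s$ entries in total are
contained in a format of size $s$. Here an entry is a number or a
univariate function. Our main example is the set $\TT_R^d$ of
\emph{tensor trains of rank $R$},
\[
 f(x)=U_1(x_1)\,U_2(x_2)\cdots U_d(x_d),
\]
where $U_1(x_1)$ is a row vector, $U_d(x_d)$ is a column vector and the
other factors are $R\times R$ matrices. It is a format of size $dR^2$.

A format says nothing about magnitude or smoothness. For this purpose we
use the convex hull
\[
 B_{r,M}^d=\operatorname{conv}F_{r,M}^d ,
\]
with no restriction on the number of terms. This amounts to a bound on the
nuclear (or projective) tensor norm. We want to recover the functions in
$\cT\cap B_{r,M}^d$. Since the nuclear norm of a rank one tensor is the
product of the norms of its factors, $\TT_1^d\cap B_{r,M}^d$ is the class
$F_{r,M}^d$. An example of a function in $\TT_R^d\cap B_{r,M}^d$ is
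$f(x)=\IE\prod_i g_{i,Z_i}(x_i)$, where $Z_1,\dots,Z_d$ is a Markov chain
with $R$ states and $g_{i,z}\in\cG_{r,M}$. Remark~\ref{rem:spectral} shows
that bounds on the spectral norms of the $U_i$ and their $r$th derivatives
would not be enough.

We use the following terminology. A deterministic algorithm of cost $n$
evaluates $f$ at no more than $n$ points, which may be chosen adaptively,
and returns a bounded function $A(f)$. A randomized algorithm of cost $n$
is a random choice of such an algorithm. Its error on a class $F$ is
$\sup_{f\in F}\IE\norm{f-A(f)}$. We write $n^{\rm det}(\varepsilon,F)$ and
$n^{\rm ran}(\varepsilon,F)$ for the least cost of a deterministic and of
a randomized algorithm with error at most $\varepsilon$. As in
\cite{BDDG,NR,KR}, function values are exact and only their number is
counted. We make no claim about running time or stability under noise.

Our method has the following form.

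\begin{alg}\label{alg}
Given a finite set $P\subset[0,1]^d$, a penalty
$Q:B_{r,M}^d\to[0,\infty)$, a tolerance $\delta>0$ and an input
$f\in\cT\cap B_{r,M}^d$:
\begin{enumerate}
\item Evaluate $f$ on $P$.
\item Among the functions in $\cT\cap B_{r,M}^d$ that take these values on
$P$, return one whose penalty is within $\delta$ of the infimum.
\end{enumerate}
\end{alg}

Both $P$ and $Q$ will be random. The critical values of $M$ are
\[
 M_1=2-\sqrt2\qquad\text{and}\qquad M_r=r!\quad\text{for }r\ge2 .
\]

\begin{thm}\label{thm:upper}
For every $r\in\IN$ there is a constant $c_r$ with the following property.
If $M\le M_r$ and $\cT$ is a format of size $s$ on $[0,1]^d$, then
\[
 n^{\rm ran}\big(\varepsilon,\cT\cap B_{r,M}^d\big)
 \le c_r\,s\,d^4\varepsilon^{-4}\ln^2(2sd/\varepsilon)
 \qquad\text{for all }\varepsilon\in(0,1).
\]
This cost is achieved by Algorithm~\ref{alg} with a nonadaptive random
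set $P$.
\end{thm}

Neither the bound on $M$ nor the randomization can be dropped. For tensor
trains, we obtain the following characterization of polynomial
tractability, which is understood jointly in $d$, $R$ and
$\varepsilon^{-1}$.

\begin{thm}\label{thm:tract}
Let $r\in\IN$ and $M>0$, and consider the uniform recovery of functions in
$\TT_R^d\cap B_{r,M}^d$.
\begin{enumerate}
\item[(a)] With randomized algorithms, the problem is polynomially
tractable if and only if $M\le M_r$. If $M>M_r$, there is $c=c(r,M)>0$
such that, for all sufficiently large $d$,
\[
 n^{\rm ran}\big(1/5,\TT_2^d\cap B_{r,M}^d\big)\ge\exp(d^c).
\]
\item[(b)] With deterministic algorithms, the problem is never
polynomially tractable. If $\min\{d,R\}$ is sufficiently large in terms of
$r$ and $M$, then
\[
 n^{\rm det}\big(1/2,\TT_R^d\cap B_{r,M}^d\big)
 \ge\exp\big(\min\{d,R\}^{1/500}\big).
\]
\end{enumerate}
\end{thm}

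Thus the threshold $r!$ of \cite{KR} is valid for all tensor networks if
$r\ge2$, whereas it drops from $1$ to $2-\sqrt2$ for Lipschitz factors.
The quasi-polynomial range disappears at rank two, and derandomization
fails when the rank grows. Part (b) says nothing about fixed rank. We have
not optimized the exponents.

The reason behind Theorem~\ref{thm:upper} is that cancellation cannot
confine a large function to a small set, however many terms are involved.
Let $\mu$ be the probability measure on $[0,1]$ with density
\[
 w(t)=2M_1\big(1-M_1\min\{t,1-t\}\big)\quad\text{if }r=1,\qquad
 w(t)=6t(1-t)\quad\text{if }r\ge2 .
\]

\begin{thm}\label{thm:support}
Let $r,d\in\IN$ and $M\le M_r$. Every $f\in B_{r,M}^d$ satisfies
\[
 \norm{f}\le\mu^{\otimes d}\big(\{x\mid f(x)\ne0\}\big).
\]
\end{thm}

This can be read as a Schwartz--Zippel lemma \cite{Sch} for functions of
finite smoothness.

Let us mention related work. Cross approximation \cite{OT,BGK} is the usual
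way to compute tensor trains and hierarchical tensors from point values.
Error bounds such as those in \cite{Qin} depend on the conditioning of the
selected submatrices. Statistical risk bounds for tree networks \cite{MN}
concern the error on average. Tensor trains on a finite grid can be
learned with membership and equivalence queries \cite{BBBKV}, and replacing
the latter by random tests yields a function that is correct at most
points. This does not by itself control the uniform error. The exact
recovery results of \cite{FS} use linear measurements other than entries.
That randomization can break the curse of dimensionality for uniform
approximation was shown in \cite{Ku} for certain Hilbert spaces and
arbitrary linear measurements, see also \cite[Section~8.1.2]{KU}.

We close with some notation. We write $[n]=\{1,\dots,n\}$ and
$t_+=\max\{t,0\}$, and $\Pi_r$ is the space of real polynomials of degree
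at most $r$. We abbreviate $\cG=\cG_{r,M}$ and $B^d=B_{r,M}^d$. The set
$B^d$ is convex and symmetric. It lies in the algebraic tensor product of
$d$ copies of $W^r_\infty([0,1])$, so tensor products of linear
functionals can be applied to its elements.

\section{Algorithms}\label{sec:alg}

The classes grow with $M$, so we assume $M=M_r$ throughout this section.
We first write a point value as a sum of local functionals that puts
little weight on a prescribed set of cells. We then construct a finite
grid whose function values control these functionals. Finally, we select a
small subset of the grid.

\subsection{Representations of point values}

Let $a=M/r!\le1$ and $W(t)=\mu([t,1])$. The measure $\mu$ is symmetric
about $1/2$ and satisfies
\begin{equation}\label{eq:hazard}
 \frac{w(t)}{W(t)}\ge\frac{2ar\,t^{r-1}}{1-at^r}\qquad\text{for }0\le t<1 .
\end{equation}
For $r=1$, this holds since $w(t)\ge2M(1-Mt)$ and hence
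$W(t)\le(1-Mt)^2$. For $r\ge2$, we have $a=1$ and
\[
 \frac{w(t)}{W(t)}=\frac{6t}{(1-t)(1+2t)}\ge\frac{4t}{1-t^2}
 \ge\frac{2r\,t^{r-1}}{1-t^r},
\]
because the mean of $1,t^{-1},\dots,t^{-(r-1)}$ increases with $r$.

Fix $N\ge2$ and let $I_j=[(j-1)/N,j/N]$ and $\mu_j=\mu(I_j)$ for
$j\in[N]$. We regard $q=(q_1,\dots,q_N)\in\Pi_r^N$ as a piecewise
polynomial with the piece $q_j$ on $I_j$. We call $q$ \emph{admissible at}
$y\in[0,1]$ if the pieces join to a $C^{r-1}$ function with $|q(y)|\le1$
and $\norm{q^{(r)}}\le M$. We call $q$ \emph{$\eta$-small} if
$q_j\in\Pi_{r-1}$ and $|q_j^{(\nu)}|\le\eta$ on $I_j$ for all $j$ and all
$0\le\nu<r$.

\begin{lem}\label{lem:rep}
Let $y\in[0,1]$ and $p\in[0,\infty)^N$. There are linear functionals
$\ell_1,\dots,\ell_N$ on $\Pi_r$ with the following properties.
\begin{enumerate}
\item[(i)] If $q$ is admissible at $y$, then
\[
 \sum_j\ell_j(q_j)=q(y),\qquad \sum_j|\ell_j(q_j)|\le1,\qquad
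 \sum_jp_j|\ell_j(q_j)|\le\sum_jp_j\mu_j .
\]
\item[(ii)] If $q$ is $\eta$-small, then $\sum_j|\ell_j(q_j)|\le3\eta$.
\item[(iii)] We have $|\ell_j(v)|\le15\max_{0\le\nu\le r}|v^{(\nu)}(t)|$
for all $v\in\Pi_r$ and $t\in[0,1]$.
\end{enumerate}
\end{lem}

\begin{proof}
We view $p$ as a step function. On at least one of the intervals $[0,y]$
and $[y,1]$ that has positive length, the $\mu$-mean of $p$ is at most
$\sum_jp_j\mu_j$. By symmetry, we may assume that this is $[y,1]$. Take
$p$ to be right-continuous and put
\[
 \bar p(t)=\frac1{W(t)}\int_t^1p\,{\rm d}\mu,\qquad\text{so that}\qquad
 \bar p\,'=-\frac wW\,(p-\bar p)\quad\text{a.e.}
\]
Let $t_0$ be the first point in $[y,1)$ with $p(t_0)\le\bar p(t_0)$. It
exists by right-continuity, since $p=\bar p$ near $1$. Let $j_0$ be given
by $j_0-1\le Nt_0<j_0$. We set
\[
 \chi(t)=1-a(t-y)^r,\qquad
 (Tv)(t)=\sum_{\nu=0}^{r-1}v^{(\nu)}(t)\frac{(y-t)^\nu}{\nu!},
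\]
and define
\[
 \ell_j(v)=-\int_{I_j\cap[y,t_0]}(\chi\cdot Tv)'(t)\,{\rm d}t
 +\mathbf 1_{j=j_0}\,\chi(t_0)\,(Tv)(t_0).
\]

To prove (i), assume first that $q(y)=1$. The function $G=Tq$ is
absolutely continuous with $G(y)=1$ and
$G'(t)=q^{(r)}(t)(y-t)^{r-1}/(r-1)!$. On $[y,t_0]$ we thus have
$|G'|\le-\chi'$ and $G\ge\chi>0$. Hence $H=\chi G$ is positive and
\[
 0\le-\frac{H'}{H}=-\frac{\chi'}{\chi}-\frac{G'}{G}
 \le-\frac{2\chi'}{\chi}\le\frac wW .
\]
The last step uses \eqref{eq:hazard}, whose right-hand side is increasing.
So the numbers $\ell_j(q_j)$ are nonnegative, and their sum is $H(y)=1$.
Since $p>\bar p$ on $[y,t_0)$, we also get
\begin{align*}
 \sum_jp_j\ell_j(q_j)
 &\le-\int_y^{t_0}H'p\,{\rm d}t+H(t_0)\bar p(t_0)\\
 &=\bar p(y)+\int_y^{t_0}(p-\bar p)\Big(-H'-H\frac wW\Big)\,{\rm d}t
 \ \le\ \bar p(y)\ \le\ \sum_jp_j\mu_j .
\end{align*}
A general admissible $q$ is a convex combination of $q^+$ and $-q^-$,
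where $q^\pm=1\pm(q-q(y))$. Both $q^+$ and $q^-$ are of the kind just
treated, and (i) follows.

If $q$ is $\eta$-small, then $Tq_j$ is the constant $q_j(y)$, and
$|q_j(y)|\le e\eta$ by Taylor's formula. Thus
$\ell_j(q_j)=q_j(y)\ell_j(1)$, and (ii) follows from (i) for the constant
function $1$. Finally, $|\ell_j(v)|\le2\norm{Tv}$, and Taylor's formula
gives (iii) since $2e^2<15$.
\end{proof}

Nothing is lost in the two inequalities in (i), so we can apply them in
one coordinate after another. For $S\subset[N]^d$, we write
$\mu(S)=\sum_{\mathbf j\in S}\mu_{j_1}\cdots\mu_{j_d}$.

\begin{lem}\label{lem:tensor}
Let $y\in[0,1]^d$ and $S\subset[N]^d$. There are functionals
$\ell_{\mathbf j,i}$ on $\Pi_r$, for $\mathbf j\in[N]^d$ and $i\in[d]$,
that satisfy Lemma~\ref{lem:rep}(iii) and have the following property. If
$q^i$ is admissible at $y_i$ and $\hat q^i-q^i$ is $\eta_i$-small for all
$i\in[d]$, then
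\[
 \Big|\prod_{i=1}^dq^i(y_i)-\sum_{\mathbf j\notin S}\,\prod_{i=1}^d
 \ell_{\mathbf j,i}(\hat q^i_{j_i})\Big|
 \le\mu(S)+\prod_{i=1}^d(1+3\eta_i)-1 .
\]
\end{lem}

\begin{proof}
Let $p(j_1,\dots,j_i)$ be the conditional probability of $S$ given the
first $i$ indices. Let $\ell_{\mathbf j,i}$ be the functional
$\ell_{j_i}$ that Lemma~\ref{lem:rep} provides for the point $y_i$ and the
vector $p(j_1,\dots,j_{i-1},\cdot)$. It depends on $j_1,\dots,j_i$ only.
Summing over $j_d,j_{d-1},\dots,j_1$ in this order and using (i), we obtain
\[
 \sum_{\mathbf j}\prod_i\ell_{\mathbf j,i}(q^i_{j_i})=\prod_iq^i(y_i)
 \qquad\text{and}\qquad
 \sum_{\mathbf j}p(\mathbf j)\prod_i|\ell_{\mathbf j,i}(q^i_{j_i})|
 \le\mu(S).
\]
Since $p(\mathbf j)=\mathbf 1_S(\mathbf j)$, this settles the case
$\hat q^i=q^i$. In general, we write $\hat q^i=q^i+(\hat q^i-q^i)$ and
expand the product. Consider the terms in which the second summand is
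taken exactly for the indices $i$ in a nonempty set $J$. By (i) and (ii),
used in the same order, their absolute values sum to at most
$\prod_{i\in J}3\eta_i$. It remains to sum over $J$.
\end{proof}

\subsection{Grids that control derivatives}

For $g\in W^r_\infty([0,1])$ and $0\le t<t+h\le1$, let
\[
 D_{t,h}g=\frac{r!}{h^r}\Big(g(t+h)-\sum_{\nu=0}^{r-1}
 g^{(\nu)}(t)\frac{h^\nu}{\nu!}\Big)
 =\int_0^1r(1-u)^{r-1}g^{(r)}(t+hu)\,{\rm d}u .
\]
We call the $r+1$ functionals $g(t),\dots,g^{(r-1)}(t)$ and $D_{t,h}g$ the
\emph{data at $(t,h)$}. Let $J_{t,h}g\in\Pi_r$ be the polynomial whose
derivatives of order $0,\dots,r$ at $t$ are these numbers. In a rapidly
shrinking cluster of points, all but $r$ small function values give rise
to small data.

\begin{lem}\label{lem:cluster}
Let $K\in\IN$, $A,\tau>0$ and $h_0\in(0,1)$. There are
$h_0>h_1>\dots>h_K>0$ and $\tau'>0$ with the following property. Let
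$t\in[0,1-h_0]$, $Z\subset[K]$ and $\norm{g^{(r)}}\le A$, and assume that
$|g(t+h_k)|\le\tau'$ for all $k\in Z$. If $k\in Z$ is not among the $r$
largest elements of $Z$, then the data of $g$ at $(t,h_k)$ are at most
$\tau$ in absolute value.
\end{lem}

\begin{proof}
Let $h_k=\theta^kh_0$ with $\theta=\min\{1/2,\tau/(7r!A)\}$. We may assume
$|Z|>r$. Let $v\in\Pi_{r-1}$ interpolate $g$ at the points $t+h_l$, where
$l$ runs through the $r$ largest elements of $Z$. These points lie in
$[t,t+\theta h_k]$. By Rolle's theorem, $(g-v)^{(\nu)}$ has a zero in this
interval for each $\nu<r$, and hence
$|(g-v)^{(\nu)}(t)|\le A(\theta h_k)^{r-\nu}$. Moreover,
$|v^{(\nu)}(t)|\le C\tau'$, where $C\ge1$ depends only on $r$ and
$h_1,\dots,h_K$. With $\tau'=A\theta h_K^r/C$ we obtain
\[
 |g^{(\nu)}(t)|\le2A\theta h_k^{r-\nu}\le\tau\quad(\nu<r),\qquad
 |D_{t,h_k}g|\le r!\,(1+2e)A\theta\le\tau .\qedhere
\]
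\end{proof}

We now define the grid. Fix $K\in\IN$, and let $C_0\ge1$ bound all
derivatives up to order $r$ of all functions in $\cG$. Put
$\tau_d=N^{-1}(15N)^{-d}$. For $i=d,d-1,\dots,1$, we apply
Lemma~\ref{lem:cluster} with $A=C_0^d$, $\tau=\tau_i$ and $h_0=N^{-2}$,
and we call the resulting numbers $h_{i,1},\dots,h_{i,K}$ and
$\tau_{i-1}$. Given \emph{nodes}
\begin{equation}\label{eq:nodes}
 t_{i,j}\in\Big[\frac{j-1}N,\ \frac jN-\frac1{N^2}\Big],
 \qquad i\in[d],\ j\in[N],
\end{equation}
the grid $X$ consists of the points
\[
 x(\mathbf j,\mathbf k)=\big(t_{i,j_i}+h_{i,k_i}\big)_{i\in[d]},\qquad
 \mathbf j\in[N]^d,\ \mathbf k\in[K]^d .
\]
Let $\pi$ be the probability measure on $X$ that gives this point the mass
$K^{-d}\mu_{j_1}\cdots\mu_{j_d}$.

The penalty measures how well the data at the nodes represent the $r$th
derivatives of the factors. For $g\in\cG$ and $f\in B^d$, let
\begin{align*}
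 \eta_i(g)&=\frac{6M}N+2\max_{k\in[K],\,l\in[N]}\Big|\sum_{j=1}^l
 \Big(\frac1ND_{t_{i,j},h_{i,k}}g-\int_{I_j}g^{(r)}\,{\rm d}t\Big)\Big|,\\
 Q(f)&=\inf\sum_\alpha c_\alpha
 \Big(\prod_{i=1}^d\big(1+3\eta_i(g_{\alpha,i})\big)-1\Big).
\end{align*}
The infimum is taken over all representations
$f=\sum_\alpha c_\alpha\bigotimes_ig_{\alpha,i}$ as a convex combination
with $g_{\alpha,i}\in\cG$. The function $Q$ is convex and even. The
following is a discrete version of Theorem~\ref{thm:support}.

\begin{lem}\label{lem:discrete}
For every choice of the nodes and every $f\in B^d$,
\[
 \norm f\le\pi(f\ne0)+Q(f)+\frac{dr}K+\frac1N .
\]
\end{lem}

\begin{proof}
Let $0\le i\le d$. Given $(\mathbf j,\mathbf k)$, consider the numbers
obtained from $f$ by applying one of the data at $(t_{l,j_l},h_{l,k_l})$
in each coordinate $l\le i$, and evaluating at $t_{l,j_l}+h_{l,k_l}$ in
each coordinate $l>i$. Let $E_i\subset X$ be the set of points
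$x(\mathbf j,\mathbf k)$ for which one of these numbers exceeds $\tau_i$
in absolute value. Clearly, $\pi(E_0)\le\pi(f\ne0)$.

Let $i\ge1$ and fix all indices except $k_i$. Let $Z$ be the set of those
$k_i$ for which the point is not in $E_{i-1}$. Each choice of the
functionals in the coordinates other than $i$ turns $f$ into a univariate
function $g$ with $\norm{g^{(r)}}\le C_0^d$, and Lemma~\ref{lem:cluster}
applies to $g$ and $Z$. So the point is not in $E_i$ if $k_i$ belongs to
$Z$ and is not among its $r$ largest elements. This gives
$\pi(E_i)\le\pi(E_{i-1})+r/K$. By averaging, there is $\mathbf k$ such
that $S=\{\mathbf j\mid x(\mathbf j,\mathbf k)\in E_d\}$ satisfies
\[
 \mu(S)\le\pi(f\ne0)+dr/K .
\]

Fix $y\in[0,1]^d$ and a representation of $f$. For a factor
$g=g_{\alpha,i}$, let $\hat q_j=J_{t_{i,j},h_{i,k_i}}g$. Let $q$ be the
$C^{r-1}$ spline with $q_j^{(r)}=\hat q_j^{(r)}$ for all $j$ whose
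derivatives of order less than $r$ agree with those of $g$ at $y_i$. It is
admissible at $y_i$. The integral of $q^{(r)}-g^{(r)}$ over any interval
is at most $\eta_i(g)-2M/N$ in absolute value, since each of the two
incomplete cells contributes at most $2M/N$. For $\nu<r$ we thus have
\[
 |q^{(\nu)}-g^{(\nu)}|\le\eta_i(g)-\frac{2M}N\ \text{ on }[0,1],\qquad
 |\hat q_j^{(\nu)}-g^{(\nu)}|\le\frac{2M}N\ \text{ on }I_j .
\]
Hence $\hat q-q$ is $\eta_i(g)$-small. We apply Lemma~\ref{lem:tensor} to
every term of the representation, always with the same functionals. This
yields
\[
 \Big|f(y)-\sum_{\mathbf j\notin S}L_{\mathbf j}f\Big|\le\mu(S)+Q(f),
 \qquad\text{where}\quad L_{\mathbf j}=\bigotimes_{i=1}^d
 \big(\ell_{\mathbf j,i}\circ J_{t_{i,j_i},h_{i,k_i}}\big).
\]
By Lemma~\ref{lem:rep}(iii), each factor of $L_{\mathbf j}$ is a linear
combination of data whose coefficients have absolute sum at most $15$. So
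$|L_{\mathbf j}f|\le15^d\tau_d$ for $\mathbf j\notin S$, and these terms
contribute at most $1/N$ in total.
\end{proof}

Randomization is needed only to make the penalty of the input small. We
choose the nodes independently and uniformly in the intervals
\eqref{eq:nodes}. For $g\in\cG$ and $0\le v\le N^{-2}$, the expectation of
$g^{(r)}(t_{i,j}+v)$ is the mean of $g^{(r)}$ over a subinterval of $I_j$
of relative length $1-1/N$. It differs from the mean over $I_j$ by at most
$2M/N$. Hence each of the $NK$ sums in the definition of $\eta_i(g)$ has
an expectation of absolute value at most $2M/N$. Its summands are
independent and range over intervals of length $2M/N$. Hoeffding's lemma
and the usual bound for the maximum of subgaussian variables give
\[
 \IE\,\eta_i(g)\le\frac{10M}N+2M\sqrt{\frac{2\ln(2NK)}N}.
\]
Different coordinates are independent, so every $f\in B^d$ satisfies
\begin{equation}\label{eq:EQ}
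 \IE\,Q(f)\le\exp\Big(45Md\sqrt{\ln(2NK)/N}\Big)-1 .
\end{equation}
For fixed $h$, the maps $t\mapsto D_{t,h}g$ with $g\in\cG$ have a common
Lipschitz constant. Rounding the nodes to sufficiently fine finite subsets
of their intervals therefore changes each $\eta_i(g)$ by at most $2M/N$.
The constant in \eqref{eq:EQ} leaves room for this, so \eqref{eq:EQ} also
holds for the rounded nodes.

\begin{proof}[Proof of Theorem~\ref{thm:support}]
We take the expectation in Lemma~\ref{lem:discrete}, with $K=N$ and
unrounded nodes. We have $\IE\,\pi(f\ne0)=\IP(f(\xi)\ne0)$, where $\xi$
has independent coordinates whose densities are at most
$N\mu_j/(1-1/N)$ on $I_j$. These bounds converge uniformly to $w$ as
$N\to\infty$. The other three terms tend to zero by \eqref{eq:EQ}.
\end{proof}

\subsection{Detectors for tensor formats}

The format enters only now. Adapting a notion from \cite{KR}, we call
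$P\subset X$ a \emph{$\delta$-detector} for $\cT$ if any two functions
$f,\tilde f\in\cT$ that agree on $P$ satisfy $\pi(f\ne\tilde f)\le\delta$.
Small detectors exist by a counting argument in the spirit of Heintz and
Schnorr \cite{HS}. We use the following theorem of R\'onyai, Babai and
Ganapathy \cite{RBG}. If $\Phi_1,\dots,\Phi_m$ are real polynomials of
degree at most $s$ in $v$ variables, then there are at most
$\binom{ms+v}{v}$ different sets $\{l\mid\Phi_l(u)\ne0\}$ with
$u\in\IR^v$. Note that this number is at most $(ms+1)^v$.

\begin{lem}\label{lem:detector}
Let $\cT$ be a format of size $s$, let $\delta\in(0,1)$ and $L=NK$. For
every choice of the nodes, there is a $\delta$-detector with at most
$n=\lceil2\delta^{-1}sL\ln(sL^d+1)\rceil$ points.
\end{lem}

\begin{proof}
The grid has $L$ values in each coordinate. The $L^d$ values of
$f-\tilde f$ on $X$ are therefore polynomials of degree at most $s$ in
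$2sL$ values of univariate functions. So there are at most
$(sL^d+1)^{2sL}$ sets of the form $\{x\in X\mid f(x)\ne\tilde f(x)\}$. A
sample of $n$ independent points from $\pi$ misses a set of measure
greater than $\delta$ with probability less than $e^{-\delta n}$. By the
union bound, some sample meets all such sets of this form.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\delta=\varepsilon/8$, $K=\lceil dr/\delta\rceil$ and
$N=\lceil Cd^2\delta^{-2}\ln(d/\delta)\rceil$. If $C=C(r)$ is large
enough, then $1/N\le\delta/2$ and the right-hand side of \eqref{eq:EQ} is
at most $\delta$. We draw the rounded nodes. There are finitely many
outcomes, and for each of them we fix a detector $P$ from
Lemma~\ref{lem:detector}.

Let $\tilde f$ be the output of Algorithm~\ref{alg} for the input $f$.
Then $Q(\tilde f)\le Q(f)+\delta$. The function $u=(f-\tilde f)/2$ lies in
$B^d$ and satisfies $Q(u)\le Q(f)+\delta/2$ and $\pi(u\ne0)\le\delta$.
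Lemma~\ref{lem:discrete} gives
\[
 \IE\norm{f-\tilde f}\le2\Big(\delta+\IE\,Q(f)+\frac\delta2
 +\frac{dr}K+\frac1N\Big)\le8\delta=\varepsilon .
\]
Up to a factor depending on $r$, the number $L$ is at most
$d^3\varepsilon^{-3}\ln(2d/\varepsilon)$. The cost bound now follows from
Lemma~\ref{lem:detector}.
\end{proof}

\begin{rem}
Suppose that $f$ has a representation in which the $r$th derivative of
every factor has total variation at most $V$. Then
$\eta_i(g)\le(6M+2V)/N$ for these factors and for all nodes. On such
inputs, Algorithm~\ref{alg} with fixed nodes is a deterministic method
whose cost is polynomial in $s$, $d$, $V$ and $\varepsilon^{-1}$.
\end{rem}

\section{Lower bounds}\label{sec:lower}

Following \cite{NW}, with the rank as an additional parameter, we call the
recovery problem for tensor trains \emph{polynomially tractable} if there
are $C,p>0$ such that
\[
 n\big(\varepsilon,\TT_R^d\cap B^d_{r,M}\big)\le C\,(dR/\varepsilon)^p
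 \qquad\text{for all }d,R\in\IN\text{ and }\varepsilon\in(0,1).
\]
Here $n$ is $n^{\rm ran}$ or $n^{\rm det}$. In view of
Theorem~\ref{thm:upper}, it remains to prove the two lower bounds in
Theorem~\ref{thm:tract}.

Both proofs use the same two facts. Ranks of tensor trains add up under
sums. Moreover, if we split the variables into consecutive blocks of
length $b$ and choose a function from $\TT_R^b\cap B^b$ for each block,
then the product of these functions lies in $\TT_R^d\cap B^d$. Variables
that are left over receive the factor $1$. We therefore look for block
functions that vanish at a fraction of the sample points which is much
larger than the distance of their uniform norm from one.

\subsection{Randomized algorithms and large derivatives}

Given $\varrho\in(0,1)$, the \emph{score} of a pair $(g,h)\in\cG^2$ at
$t\in[0,1]$ is
\[
 \sigma(t)=\begin{cases}
 1/\varrho&\text{if }g(t)=\varrho\,h(t),\\
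 1&\text{if }g(t)=h(t)\ne0,\\
 0&\text{otherwise.}\end{cases}
\]

\begin{lem}\label{lem:pairs}
Let $M>M_r$. There are $\varrho\in(0,1)$, $\gamma>1$ and a random pair
$(g,h)\in\cG^2$ with finitely many values such that $\norm g=1$ and
$\IE\,\sigma(t)\ge\gamma$ for all $t\in[0,1]$.
\end{lem}

\begin{proof}
In both cases below, the chosen pair is finally reflected about $1/2$ with
probability $1/2$.

Let $r\ge2$. Choose $v\in(0,1/2)$ with $r!\,(1-v)^{-r}\le M$ and put
$\varrho=1-v^r$. The pair $g(t)=h(t)=(1-t/(1-v))_+^r$ has score
$1/\varrho$ on $[1-v,1]$ and score $1$ elsewhere. The pair
$g(t)=\varrho+(v-t)_+^r$, $h=1$ has score $1/\varrho$ on $[v,1]$. We take
the second pair with probability $\vartheta$ and the first one otherwise.
The expected score is at least $1-\vartheta+\vartheta/\varrho$ on
$[v,1-v]$, and at least $(1-\vartheta)(1+1/\varrho)/2$ elsewhere. Both
numbers exceed $1$ for small $\vartheta>0$.

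Let $r=1$. We may assume $M\le1$. For $\theta\in(0,1)$ close to $1$, put
$\varrho=\theta/(2-\theta)$. Let $t_0=0$, define $t_l$ by
$1-Mt_l=\varrho\,\theta^{l-1}$ for $l\ge1$, and let $L$ be maximal with
$t_L\le1/2$. As $\theta\to1$, we have $\theta^L\to1-M/2$ and
$\ln\varrho/\ln\theta\to2$. Hence $\varrho^L\to(1-M/2)^2$, which is less
than $1/2$ because $M>2-\sqrt2$. We fix $\theta$ with $\varrho^L<1/2$. For
$0\le l<L$, let $g_l(t)=1-M\min\{t,t_{l+1}\}$. Let $h_0=1$ and
\[
 h_l(t)=1-Mt_l+M\,\big|\min\{t,t_{l+1}\}-t_l\big|\qquad\text{for }l\ge1 .
\]
These functions belong to $\cG$, since
$h_l(1)=(2-\theta)(1-Mt_l)\le\theta$ for $l\ge1$. We have $g_l=h_l>0$ on
$[0,t_l]$ and $g_l=\varrho h_l$ on $[t_{l+1},1]$. So the score of
$(g_l,h_l)$ is at least
$1-\mathbf 1_{t\ge t_l}+\varrho^{-1}\mathbf 1_{t\ge t_{l+1}}$. We choose
$l$ with probability $\varrho^{-l}/Z$, where $Z$ is the normalizing
constant. The sum telescopes, and the expected score before the reflection
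is at least $1+(\varrho^{-L}\mathbf 1_{t\ge t_L}-1)/Z$. One of the points
$t$ and $1-t$ is at least $t_L$, so we can take
$\gamma=1+(\varrho^{-L}/2-1)/Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tract}(a)]
Let $M>M_r$, let $d$ be large, and let $b$ be the largest integer with
$b\varrho^{-b}\le d$. Take $b$ independent pairs $(g_i,h_i)$ from
Lemma~\ref{lem:pairs}, with scores $\sigma_i$, and put
$G=\bigotimes_ig_i$ and $H=\bigotimes_ih_i$. Independently of the pairs,
we choose
\[
 \phi=\frac{G-\varrho^mH}{1+\varrho^m}\quad\text{with probability}\quad
 \frac{\varrho^{b-m}}{b+1},\qquad m=0,\dots,b,
\]
and $\phi=G$ with the remaining probability. Then $\phi\in\TT_2^b\cap B^b$.
If $m$ is chosen, we have $\norm\phi\ge1-2\varrho^m$, and therefore
$\IE\norm\phi\ge1-2\varrho^b$. If $x\in[0,1]^b$ satisfies
$\prod_i\sigma_i(x_i)=\varrho^{-m}$, then $G(x)=\varrho^mH(x)$. Hence
\[
 \IP(\phi(x)=0)\ge\frac{\varrho^b}{b+1}\,\IE\prod_{i=1}^b\sigma_i(x_i)
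 \ge\frac{\varrho^b\gamma^b}{b+1}\qquad\text{for every }x\in[0,1]^b .
\]
Let $f\in\TT_2^d\cap B^d$ be the product of
$\lfloor\varrho^{-b}/4\rfloor$ independent copies of $\phi$ on consecutive
blocks. Since $b$ is of order $\ln d$, there is $c>0$ such that, for large
$d$ and all $x\in[0,1]^d$,
\begin{equation}\label{eq:fool}
 \IE\norm f\ge\frac12,\qquad
 \IP(f(x)\ne0)\le\exp\Big(-\frac{\gamma^b}{8(b+1)}\Big)
 \le\frac14\exp(-d^c).
\end{equation}

We conclude with Bakhvalov's averaging argument, see
\cite[Section~2.2.2]{No}. Consider a deterministic algorithm of cost at
most $\exp(d^c)$ and the points it uses for the input zero. With
probability at least $3/4$, the function $f$ vanishes at all of them. In
that case $f$ and $-f$ lead to the same output, and the mean of the two
errors is at least $\norm f$. The average error for the input $\pm f$ with
a random sign is thus at least $1/2-1/4$. By averaging, the same holds for
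every randomized algorithm of this cost.
\end{proof}

\begin{rem}\label{rem:spectral}
By \eqref{eq:fool}, Theorem~\ref{thm:support} fails for $M>M_r$ and large
$d$, even if $\mu^{\otimes d}$ is replaced by an arbitrary probability
measure.

The same argument shows why we use the nuclear norm. Suppose that we only
require $\Vert U_i(t)\Vert\le1$ and $\Vert U_i^{(r)}(t)\Vert\le M$ in the
spectral norm. Let $\vartheta_i$ be the function
$\frac{\pi}{2b}(1-2t)_+^r$, reflected at random. The block function
$\sin(\vartheta_1(x_1)+\dots+\vartheta_b(x_b))$ is an entry of a product of
plane rotations, which satisfy these bounds for some fixed $b=b(r,M)$. It
has uniform norm one and vanishes at any given point with probability at
least $2^{-b}$. With $\lfloor d/b\rfloor$ blocks, we obtain a lower bound
that is exponential in $d$, for rank two and every $M>0$.
\end{rem}

\subsection{Deterministic algorithms and arbitrary derivatives}

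Let $r\in\IN$ and $M>0$ be arbitrary. Given a set of sample points, we
construct rank one tensors $G_\lambda$ that depend on a complex parameter
$\lambda$. For many of the sample points $x$, the values $G_\lambda(x)$
extend holomorphically to a disc after multiplication by a common factor
$E(\lambda)$. This factor is much larger at the interior point $\lambda=2$
than on the boundary. By the Poisson formula, $G_2$ then agrees at these
sample points with a function of tiny nuclear norm.

Let $q$ be an integer that is sufficiently large in terms of $r$ and $M$.
All implied constants depend on $r$ and $M$ only. We put
\[
 m=q^7,\qquad \Lambda=m^2,\qquad \omega=m^{-6},\qquad
 \kappa=\omega/q,\qquad b=m^{30},
\]
and $\Gamma=\{2\}\cup\{\lambda\in\IC\mid|\lambda|=\Lambda\}$. For
$y\in\IR$, let $\bar y$ be the point of $[0,1]$ nearest to $y$. For
$|\lambda|>1$, we define $u_y(\lambda)=(1-\bar y/\lambda)^\kappa$ with the
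principal branch, and
\[
 v_\lambda(y)=u_y(\lambda)\,(\lambda-y)^{r-1}
 \Big(1+\frac{\kappa\lambda(\lambda-y)}{r\Lambda^2}\Big),\qquad y\in[0,1].
\]
We extend $v_\lambda$ to $\IR$ by its Taylor polynomials of degree $r-1$
at $0$ and at $1$. On $[0,1]$, the derivative of
$u_y(\lambda)(\lambda-y)^j$ with respect to $y$ is
$-(j+\kappa)u_y(\lambda)(\lambda-y)^{j-1}$. This has two consequences.

First, let $T_c$ be the Taylor polynomial of degree $r-1$ of $v_\lambda$
at $c\in\IR$. Then
\begin{equation}\label{eq:taylor}
 T_c(y)/u_c(\lambda)\ \text{ is a polynomial in $\lambda$ of degree at
 most $r+1$, for each }y\in\IR .
\end{equation}
Second, with $A=\prod_{j=1}^{r-1}(j+\kappa)$ we have
\begin{equation}\label{eq:vr}
 (-1)^rv_\lambda^{(r)}(y)=\kappa A\,u_y(\lambda)
 \Big(\frac1{\lambda-y}+\Big(1+\frac\kappa r\Big)\frac\lambda{\Lambda^2}\Big),
 \qquad y\in(0,1).
\end{equation}
On $\Gamma$ we have $u_y(\lambda)=1+O(\kappa)$, and
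$1/\lambda+\lambda/\Lambda^2$ is real. Since $v_2$ is real and
$\kappa\le\Lambda^{-2}$, it follows that
\begin{equation}\label{eq:imag}
 v_\lambda^{(r)}=O(\kappa)\qquad\text{and}\qquad
 \Im v_\lambda^{(r)}=O(\kappa\Lambda^{-2})\qquad\text{for }\lambda\in\Gamma .
\end{equation}

The functions $u_y$ have branch points that depend on $y$. We replace them
by products of integer powers of a few rational functions, namely
\[
 \theta_{k,l}(\lambda)=\sum_{\nu=0}^m\frac{(-2^{-l}\lambda^{-k})^\nu}{\nu!}
 =\exp\big(-2^{-l}\lambda^{-k}+O(2^{-m})\big),\qquad
 k,l\in[m],\ |\lambda|\ge2 .
\]
For an integer matrix $\sigma=(\sigma_{k,l})$, we write
$\theta^\sigma=\prod_{k,l}\theta_{k,l}^{\sigma_{k,l}}$. The next lemma
carries out this replacement on a given finite set. The main difficulty is
to preserve the smoothness when points of the set are extremely close.

\begin{lem}\label{lem:round}
Let $Y\subset[-1/\omega,1/\omega]$ with $1\le|Y|\le e^q$. There are random
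complex-valued functions
$\tilde v_\lambda\in W^r_\infty([-1/\omega,1/\omega])$ for
$\lambda\in\Gamma$, and random integers $\sigma_{k,l}(y)\in[-2,2]$ and
$\beta(y)\in\{0,1\}$ for $y\in Y$, such that the following holds for all
$\lambda\in\Gamma$ and $y\in Y$.
\begin{enumerate}
\item[(i)] The function $\tilde v_2$ is real. Uniformly on the interval,
we have $\tilde v_\lambda^{(\nu)}-v_\lambda^{(\nu)}=O(e^{-q})$ for
$\nu<r$, and $\tilde v_\lambda$ satisfies \eqref{eq:imag}.
\item[(ii)] There is a polynomial $p_y$ of degree at most
$r+1+q^2\beta(y)$, not depending on $\lambda$, with
\[
 \tilde v_\lambda(y)=\theta^{\sigma(y)}(\lambda)\,
 \lambda^{-q^2\beta(y)}\,p_y(\lambda).
\]
Moreover, $\theta^{\sigma(y)}(\lambda)=u_y(\lambda)(1+O(e^{-q}))$.
\item[(iii)] We have
$\IE\,\sigma_{k,l}(y)=\mathbf 1_{l=1}\,2\kappa\bar y^k/k+O(e^{-q})$ and
$\IE\,\beta(y)\le q^{-5}\,\mathbf 1_{[-1,2]}(y)$.
\end{enumerate}
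\end{lem}

\begin{proof}
\emph{Step 1: Centers.} We use a random order as in \cite{CKR} and a
telescoping sum over scales as in \cite{FRT}. Let $h=6^{-j}$, with $j$
uniform in $\{q^6+1,\dots,2q^6\}$. We go through $Y$ in random order and
make a point a center if its distance from all earlier centers exceeds
$5h$. Then we add further centers on the whole real line such that
consecutive centers have a distance between $5h$ and $10h$.

Call $y\in Y$ \emph{covered} if it is within distance $h$ of a center. Let
$n(h)$ be the number of points of $Y$ within distance $h$ of $y$. If the
first point of $Y\cap[y-6h,y+6h]$ in the random order lies in $[y-h,y+h]$,
it becomes a center. Given $h$, the probability that $y$ is not covered is
thus at most $1-n(h)/n(6h)\le\ln(n(6h)/n(h))$. The mean over $j$ is at
most $q^{-6}\ln|Y|\le q^{-5}$. We put $\beta(y)=1$ if $y$ lies in $[-1,2]$
and is not covered, and $\beta(y)=0$ otherwise.

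\emph{Step 2: Exponents.} For a center $c$ we have
$\ln u_c(\lambda)=-\sum_{k\ge1}a_k\lambda^{-k}$ with
$a_k=\kappa\bar c^{\,k}/k$. Let $\xi_{k,l}$ be a random rounding of
$2^la_k$ to an adjacent integer, with expectation $2^la_k$. Put
$\sigma^c_{k,1}=\xi_{k,1}$ and $\sigma^c_{k,l}=\xi_{k,l}-2\xi_{k,l-1}$ for
$l\ge2$. These integers lie in $[-2,2]$. Given the centers, their
expectation is $2a_k$ for $l=1$ and zero otherwise. Moreover,
$\sum_l2^{-l}\sigma^c_{k,l}=2^{-m}\xi_{k,m}=a_k+O(2^{-m})$. Hence
\begin{equation}\label{eq:digits}
 \theta^{\sigma^c}(\lambda)=u_c(\lambda)\big(1+O(m^22^{-m})\big)
 \qquad\text{for }|\lambda|\ge2 .
\end{equation}

\emph{Step 3: Remainders.} By \eqref{eq:vr}, the function
$\lambda\mapsto v_\lambda^{(r)}(t)/u_c(\lambda)$ has a Laurent expansion
$\sum_{k\ge-1}\gamma_{c,k}(t)\lambda^{-k}$ in $|\lambda|>1$. The
coefficients are real and vanish for $t\notin[0,1]$. Cauchy's estimate on
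$|\lambda|=3/2$ gives $\gamma_{c,k}(t)=O((3/2)^k)$. Let
\[
 R_c(y)=\sum_{k=-1}^{q^2}\lambda^{-k}
 \int_c^y\frac{(y-t)^{r-1}}{(r-1)!}\,\gamma_{c,k}(t)\,{\rm d}t .
\]
By Taylor's formula, for $\lambda\in\Gamma$, $|y-c|\le8h$ and $\nu\le r$,
\begin{equation}\label{eq:rem}
 \big(v_\lambda-T_c-u_c(\lambda)R_c\big)^{(\nu)}(y)
 =O\big((3/4)^{q^2}h^{r-\nu}\big).
\end{equation}

\emph{Step 4: Gluing.} Fix a smooth real function $\chi$ that equals $0$
on $[-1,1]$ and $1$ outside $(-2,2)$, and let $\chi_c(y)=\chi((y-c)/h)$.
Define
\[
 \hat v_\lambda=v_\lambda-\sum_c(1-\chi_c)(v_\lambda-T_c).
\]
The summands have disjoint supports. By the Leibniz rule, the $\nu$th
derivative of $\hat v_\lambda-v_\lambda$ is
$O(h^{r-\nu}\norm{v_\lambda^{(r)}})$ for $\nu\le r$. The same estimate
holds with imaginary parts on both sides. Thus $\hat v_\lambda$ has the
properties in (i).

For each center $c$, choose an open interval of length $he^{-q}/2$ in
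$[c+2h,c+3h]$ that contains no point of $Y$. We call it a gap. There is a
smooth partition of unity $(\varphi_c)$ such that $\varphi_c$ equals $1$
between the two gaps next to $c$, vanishes beyond them, and satisfies
$\varphi_c^{(\nu)}=O((e^q/h)^\nu)$. On the support of $\varphi_c$, we have
$|y-c|\le8h$ and $\hat v_\lambda=T_c+\chi_c(v_\lambda-T_c)$. We put
\[
 \tilde v_\lambda=\sum_c\varphi_c\,\theta^{\sigma^c}(\lambda)
 \Big(\frac{T_c}{u_c(\lambda)}+\chi_cR_c\Big).
\]
This is real for $\lambda=2$. With
$\zeta_c=\theta^{\sigma^c}(\lambda)/u_c(\lambda)$, we have
\[
 \tilde v_\lambda-\hat v_\lambda=\sum_c\varphi_c\Big((\zeta_c-1)\,
 \hat v_\lambda-\zeta_c\,\chi_c\,
 \big(v_\lambda-T_c-u_c(\lambda)R_c\big)\Big).
\]
On $[-1/\omega,1/\omega]$, the derivatives of $\hat v_\lambda$ up to order
$r$ are $O(\omega^{-r})$. By \eqref{eq:digits} and \eqref{eq:rem}, those
of $\tilde v_\lambda-\hat v_\lambda$ are
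\[
 O\Big((e^q/h)^r\omega^{-r}m^22^{-m}+e^{rq}(3/4)^{q^2}\Big)=O(e^{-q}),
\]
since $h\ge6^{-2q^6}$ and $m=q^7$. This proves (i).

For $y\in Y$ there is exactly one center $c$ with $\varphi_c(y)=1$, and we
put $\sigma(y)=\sigma^c$. If $y$ is covered, then $\chi_c(y)=0$. If
$y\notin[-1,2]$, then $R_c(y)=0$. So the term $\chi_c(y)R_c(y)$ occurs
only if $\beta(y)=1$, and \eqref{eq:taylor} gives the first part of (ii).
The remaining claims follow from Steps 1 and 2, since
$|y-c|\le8h=O(e^{-q})$.
\end{proof}

Next we rescale these functions to obtain the factors of $G_\lambda$. Let
$\alpha=\min\{1/2,M/(3^rr!)\}$. Fix $1/3\le z_0<z_1<1/2$ such that
$(1/z_0-1)^{r-1}\le1+\alpha/6$.

\begin{lem}\label{lem:factor}
For each $z\in[z_0,z_1]$ there is a polynomial $Z$ without zeros in
$|\lambda|\le\Lambda$ that has the following property. If
$\tilde v_\lambda$ satisfies Lemma~\ref{lem:round}(i) and
\[
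 g_\lambda(t)=\frac{1-\alpha t}{Z(\lambda)}\Big(\frac\omega z\Big)^{r-1}
 \tilde v_\lambda\Big(\frac{t-z}\omega\Big),\qquad
 t\in[0,1],\ \lambda\in\Gamma,
\]
then $g_2\in(1+e^{-q/2})\,\cG$ and $g_2(0)=1+O(e^{-q})$. Moreover, each
$g_\lambda$ is a complex linear combination of two functions from $\cG$
whose coefficients have absolute sum at most $1+m^{-7}$.
\end{lem}

\begin{proof}
We compare $g_\lambda$ with $g(t)=(1-\alpha t)(1-t/z)^{r-1}$. The choice
of $\alpha$ and $z_0$ ensures that
\begin{equation}\label{eq:base}
 |g(t)|\le1-\alpha t/2\quad\text{on }[0,1]\qquad\text{and}\qquad
 \norm{g^{(r)}}\le M/3 .
\end{equation}
Let $V_\lambda(t)=(\omega/z)^{r-1}v_\lambda((t-z)/\omega)$. For
$\lambda\in\Gamma$, we have $v_\lambda^{(\nu)}(0)=O(\Lambda^{r-1-\nu})$ if
$\nu<r-1$, and $v_\lambda^{(r-1)}(0)=(-1)^{r-1}(r-1)!+O(\kappa)$. The
integral of $|V_\lambda^{(r)}|$ is $O(\kappa)$. Taylor expansion at $z$
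thus shows that the derivatives of order less than $r$ of
$V_\lambda(t)-(1-t/z)^{r-1}$ are $O(\omega\Lambda)=O(m^{-4})$ on $[0,1]$.

Put $Z(\lambda)=V_\lambda(0)$. By \eqref{eq:taylor} with $c=0$, this is a
polynomial, and $Z(2)$ is real. It equals $1+O(m^{-4})$ on
$|\lambda|=\Lambda$, and hence on the whole disc. The function
$(1-\alpha t)V_\lambda(t)/Z(\lambda)-g(t)$ is $O(m^{-4})$ on $[0,1]$. On
$[0,1/3]$ it is a polynomial of degree at most $r$ that vanishes at $0$,
so it is even $O(m^{-4}t)$ on $[0,1]$. Together with
Lemma~\ref{lem:round}(i) and $\kappa/\omega=1/q$, we obtain
\[
 g_\lambda(t)-g(t)=O(m^{-4}t+e^{-q}),\qquad
 g_\lambda^{(r)}-g^{(r)}=O(1/q),\qquad \Im g_\lambda^{(r)}=O(m^{-4}).
\]
By \eqref{eq:base}, the two functions
$g^\pm=\Re g_\lambda\pm m^{7/2}\Im g_\lambda$ therefore lie in
$(1+e^{-q/2})\,\cG$. For $\lambda=2$, both are equal to $g_2$. Finally,
\[
 g_\lambda=\frac{1+{\rm i}\,m^{-7/2}}2\,g^+
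 +\frac{1-{\rm i}\,m^{-7/2}}2\,g^- ,
\]
and $(1+m^{-7})^{1/2}(1+e^{-q/2})\le1+m^{-7}$.
\end{proof}

We can now construct the block function.

\begin{lem}\label{lem:block}
Let $P$ be a list of at most $e^q$ points in $[0,1]^b$, possibly with
repetitions. There is a tensor train $\phi\in B^b$ of rank $O(b)$ with
$\norm\phi\ge1-e^{-q/3}$ that vanishes at no fewer than $|P|/(16b)$ points
of the list.
\end{lem}

\begin{proof}
We may assume that $P$ is nonempty. After the reflection
$x\mapsto(1-x_1,\dots,1-x_b)$, if necessary, at least half of the points
have at least $b/2$ coordinates in $[1/2,1]$. Write $y_i=(x_i-z)/\omega$.
If $z$ is uniform in $[z_0,z_1]$, the expected number of indices $i$ with
$y_i\in[-1,2]$ is $O(\omega b)$ for each point $x$. By Markov's inequality
and the pigeonhole principle, we can fix $z$ and a sublist $P'$ with
$|P'|\ge|P|/(4(b+1))$ such that
\begin{itemize}
\item each $x\in P'$ has $O(\omega b)$ indices with $y_i\in[-1,2]$, and
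\item all $x\in P'$ have the same number of indices with $y_i>2$, and this
number is at least $b/2$.
\end{itemize}

For each $i\in[b]$, we apply Lemma~\ref{lem:round} to the values $y_i$
that occur in $P'$, independently for different $i$.
Lemma~\ref{lem:factor} gives functions $g_{i,\lambda}$. With the
corresponding $\sigma^i$ and $\beta^i$, we put
\[
 G_\lambda=\bigotimes_{i=1}^bg_{i,\lambda},\qquad
 S(x)=\sum_{i=1}^b\sigma^i(y_i),\qquad
 \beta(x)=\sum_{i=1}^b\beta^i(y_i).
\]
Let $D=m^{18}$. By Lemma~\ref{lem:round}(iii), the expectations of
$S_{k,l}$ at two points of $P'$ differ by
$O(\kappa\omega b+be^{-q})=O(D/q)$. The variance of $S_{k,l}(x)$ is at
most $4b$. By Chebyshev's inequality, the probability that one of the
$m^2$ entries of $S(x)$ deviates from its expectation by more than $D/4$
is at most $64m^{-4}$. Furthermore,
$\IE\,\beta(x)=O(\omega bq^{-5})=O(\kappa bq^{-4})$, so
$\beta(x)>\kappa bq^{-3}$ has probability $O(1/q)$. We can therefore fix
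an outcome and a sublist $P''$ with $|P''|\ge|P'|/2\ge|P|/(16b)$ such that
\begin{equation}\label{eq:close}
 |S_{k,l}(x)-S_{k,l}(x')|\le D\quad\text{and}\quad
 q^2\beta(x)\le\kappa b/q\qquad\text{for all }x,x'\in P'',\ k,l\in[m].
\end{equation}

Choose $x^0\in P''$. Let $D'$ be the integer $2Dm^4+\kappa b/q$. Since
$\kappa b=m^{24}/q$, we have $D'=O(\kappa b/q)$. The common factor is
\[
 E(\lambda)=\lambda^{D'}\prod_{k,l}
 \theta_{k,l}(\lambda)^{D-S_{k,l}(x^0)},\qquad\lambda\in\Gamma .
\]
Let $x\in P''$. By Lemma~\ref{lem:round}(ii) and \eqref{eq:close}, each of
the $m^2$ functions $\theta_{k,l}$ occurs in $E(\lambda)G_\lambda(x)$ with
an exponent between $0$ and $2D$. Each is a polynomial in $1/\lambda$ of
degree at most $m^2$. The factor $\lambda^{D'}$ thus removes the pole at
zero. Hence $E(\lambda)G_\lambda(x)$ agrees on $\Gamma$ with an element of
the space
\[
 \mathcal V=\big\{p/Z^b\ \big|\ p\text{ is a complex polynomial of degree
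 at most }(r+2)b\big\}.
\]
The functions in $\mathcal V$ are holomorphic on a neighborhood of the
disc $|\lambda|\le\Lambda$. By the Poisson formula, evaluation at $2$ is
an average of the evaluations on the boundary circle. By Carath\'eodory's
theorem, it is a convex combination of $O(b)$ of them on $\mathcal V$, say
with points $\lambda_j$ and weights $c_j$. Since $G_2$ is real, we obtain
\[
 G_2(x)=H(x)\quad\text{for }x\in P'',\qquad\text{where}\quad
 H=\sum_jc_j\Re\Big(\frac{E(\lambda_j)}{E(2)}\,G_{\lambda_j}\Big).
\]

It remains to show that $H$ is small. Let $|\lambda|=\Lambda$. We have
\[
 \Big|\frac{u_y(2)}{u_y(\lambda)}\Big|
 \le\Big(\frac{1-\bar y/2}{1-\bar y/4}\Big)^\kappa ,
\]
which is at most $1$ for all $y$ and equals $(2/3)^\kappa$ for $y\ge1$. We
use this for the coordinates of $x^0$, together with the second part of
Lemma~\ref{lem:round}(ii). Since $1/2\le|\theta_{k,l}|\le2$ on $\Gamma$,
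we get
\[
 \Big|\frac{E(\lambda)}{E(2)}\Big|
 \le2\,\Lambda^{D'}\,4^{Dm^2}\,(2/3)^{\kappa b/2}.
\]
By Lemma~\ref{lem:factor}, the function $\Re(\zeta G_\lambda)$ lies in
$|\zeta|\exp(bm^{-7})\,B^b$ for every $\zeta\in\IC$. Each of the numbers
$D'\ln\Lambda$, $Dm^2$ and $bm^{-7}$ is $o(\kappa b)$ as $q\to\infty$, and
$\frac12\ln\frac32>\frac16$. Therefore
$H\in e^{-\kappa b/6}B^b\subset e^{-q}B^b$. We put
\[
 \phi=\frac{G_2-H}{(1+e^{-q/2})^b+e^{-q}} .
\]
This function belongs to $B^b$ and vanishes on $P''$, and
$\phi(0)=1-O(be^{-q/2})\ge1-e^{-q/3}$. Writing complex numbers as real
$2\times2$ matrices, we see that each summand of $H$ is a tensor train of
rank two. So $\phi$ has rank $O(b)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tract}(b)]
Let $q=\lceil\min\{d,R\}^{1/500}\rceil$, and recall that $b=q^{210}$. If
$\min\{d,R\}$ is large, the rank in Lemma~\ref{lem:block} is at most $R$,
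and $32b^2q\le d$. So there is room for $32bq$ consecutive blocks of
length $b$.

Consider a deterministic algorithm of cost at most $e^q$ and the list of
points that it uses for the input zero. We treat the blocks one after
another. For each block, we apply Lemma~\ref{lem:block} to the projections
of the remaining points and delete those points at which the block
function vanishes. In the end, at most $e^q(1-1/(16b))^{32bq}<1$ points
remain. The product $f$ of the block functions thus vanishes at all sample
points. It lies in $\TT_R^d\cap B^d$ and satisfies
$\norm f\ge1-32bq\,e^{-q/3}>1/2$. The algorithm has the same output for
$f$ and $-f$, so its error exceeds $1/2$.
\end{proof}

\end{document}
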